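\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\key}{\mathsf{s}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}_2}
\newcommand{\SIM}{\mathrm{SIM}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gain}{\mathrm{Gain}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
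\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator{\poly}{poly}

\title{Learning Single-Index Models using\\ Logarithmically Many Rounds of Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized linear model with a known link can be fit from the Chow parameters of the labels, which can be collected in advance. Algorithms for Single-Index Models (SIMs), where the link is unknown, return to the labels polynomially many times in order to recalibrate. We ask how many rounds are necessary, when each round returns polynomially many averages and unlabeled data are free. For the agnostic guarantee $O(B\sqrt{\opt})+\epsilon$ of \cite{GGKS23}, one round suffices: the learner needs only the Chow parameters and a histogram of the labels. To recover a SIM from noisy labels, the answer is $\widetilde\Theta(\log(1/\epsilon))$. We give a polynomial-time algorithm that computes an omnipredictor for all matching losses in $O(\log(1/\epsilon))$ rounds, an exponential improvement over known algorithms. We also prove that $\Omega(\log(1/\epsilon)/(\log\log(1/\epsilon))^3)$ rounds are necessary, even for nearly linear activations and a known isotropic marginal.
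\end{abstract}

\section{Introduction}

A Single-Index Model (SIM) is a function $\x\mapsto\sigma(\w\cdot\x)$ in which both the weights $\w$ and the non-decreasing activation $\sigma$ are unknown. When $\sigma$ is given, one obtains a Generalized Linear Model (GLM), and the standard way to fit it is to minimize the matching loss $\ex[g(\w\cdot\x)-y\,\w\cdot\x]$, where $g'=\sigma$. The labels enter this objective only through the vector $\ex[y\x]$ of \emph{Chow parameters}. A predictor that reproduces this vector is called multiaccurate.

Gollakota, Gopalan, Klivans and Stavropoulos \cite{GGKS23} showed that one further condition, calibration, removes the need to know $\sigma$. A calibrated and multiaccurate predictor is an omnipredictor for matching losses \cite{GHKRW23}, and they deduce that it learns all Lipschitz SIMs agnostically. However, the two conditions are of different kinds. Chow parameters can be measured once, before any model exists. Calibration refers to the level sets of the current predictor, so it has to be measured again whenever the predictor changes. Known algorithms do this $\poly(1/\epsilon)$ times. This suggests the following question.
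\begin{center}
\emph{How many times must a learner go back to the labels because it does not know the link?}
\end{center}

We study this question in the statistical query model with free access to unlabeled data. In one \emph{round}, the learner submits polynomially many functions $\phi(\x,y)$ and receives their expectations to inverse polynomial accuracy. Rounds are the natural cost when labeled examples are held by other parties and only aggregates are released.

Let $\SIM_B$ be the class of SIMs with $\|\w\|_2\le B$ and a $1$-Lipschitz activation. Write $\err(p)=\ex[(y-p(\x))^2]$, and let $\opt$ be the least error in $\SIM_B$. In the informal statements below, labels lie in $[0,1]$, the marginal has bounded second moments, and $B\ge1$. Our first result is that the main guarantee of \cite{GGKS23} needs no calibration at all.

\begin{theorem}[Informal, see Theorem \ref{thm:one}]\label{inf:one}
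Given only the Chow parameters and a histogram of the labels, an efficient algorithm finds $h\in\SIM_B$ with $\err(h)\le O(B\sqrt{\opt})+\epsilon$.
\end{theorem}

This bound says little when the labels are noisy. For example, if $y$ is a Bernoulli variable whose mean $p^*(\x)=\ex[y\mid\x]$ is a SIM, then $\opt$ is typically a constant. The goal is then to recover $p^*$, as Isotron does \cite{KS09,KKKS11}, and the histogram of $y$ reveals only the mean of $p^*$. Our main algorithm handles this case, and also allows $p^*$ to be misspecified.

\begin{theorem}[Informal, see Theorem \ref{thm:omni} and Corollary \ref{cor:sim}]\label{inf:omni}
An efficient algorithm computes an $\epsilon$-omnipredictor $p$ for matching losses in $O(\log(B/\epsilon))$ rounds. If $\eta$ is the squared distance from $p^*$ to $\SIM_B$, then
\[
\ex[(p(\x)-p^*(\x))^2]\le O(B\sqrt{\eta})+\epsilon .
\]
\end{theorem}

On each level set of the current predictor, we guess the link up to a constant factor. We show that there are only polynomially many guesses, and that a correct one removes a constant fraction of the regret. We cannot tell which guess is correct. However, the progress made by all the guesses is captured, up to a factor of two, by logarithmically many sets, and one more round combines these sets.

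Our last result shows that this number of rounds is nearly optimal.

\begin{theorem}[Informal, see Theorem \ref{thm:lower}]\label{inf:lower}
Any learner that recovers a SIM from Bernoulli labels to squared error $\epsilon$, using $\poly(d,1/\epsilon)$ queries of inverse polynomial tolerance, needs
\[
\Omega\left(\frac{\log(1/\epsilon)}{(\log\log(1/\epsilon))^3}\right)
\]
rounds. This holds with unlimited computation, for a known isotropic marginal, $B=1$, and activations whose slopes lie in $[7/8,1]$.
\end{theorem}

In the hard instances, $\w\cdot\x$ is a sequence of digits, each encoding a secret key. The activation is perturbed so that each digit cancels the statistical trace of the next one. The cancellation can be undone only by a learner who already knows the earlier key, so each round reveals just one key. Either a known activation or noiseless labels would make these instances learnable in one round.

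\subsection{Background and Relation to Prior Work}

Isotron and its variants \cite{KS09,KKKS11,HTY25} refit the activation to the labels after each update of the weights. The calibrated multiaccuracy algorithm of \cite{GHKRW23}, on which \cite{GGKS23} builds, alternates between boosting and recalibration. These methods, and those based on branching programs \cite{Kal04} or multicalibration \cite{GKRSW22}, come with iteration bounds polynomial in $1/\epsilon$. We know of no earlier algorithm with polylogarithmically many rounds and polynomially many queries for general marginals, and of no earlier lower bound on rounds that is caused by an unknown link. Stronger agnostic error bounds are known for Gaussian marginals \cite{WZDD25}; we do not improve the error bounds.

Statistical queries are due to Kearns \cite{Kea98}. Charging only for adaptivity that involves the labels follows Daniely and Feldman \cite{DF19}, who showed that large-margin halfspaces can be learned with non-adaptive label queries. If unlabeled queries must be non-adaptive too, even that problem becomes hard \cite{DF20}. Black-box boosting cannot be substantially parallelized \cite{KL24}, and \cite{CGK26} bounds the number of calls that certain agnostic learners make to a conditional multiaccuracy oracle. Our algorithm uses the Chow parameters directly and is not a black-box reduction.

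Theorem \ref{inf:one} is an analogue for SIMs of Chow's theorem \cite{Cho61,OS11}, and it is the simplest of our results. Minimizing a Bregman divergence jointly over the weights and the link was proposed by Acharyya and Ghosh \cite{AG15}, and we analyze this objective with the bi-Lipschitz approximation from \cite{GGKS23}. Theorem \ref{inf:omni} uses the split-and-merge scheme of \cite{MM02,Kal04} and the decomposition of a loss into threshold losses \cite{Sch89}; the latter is also used to combine predictors in \cite{GT25}. Theorem \ref{inf:lower} relies on the hardness of parities \cite{BFJKMR94}. Revealing one secret per round is a standard plan \cite{Nem94}, and masked parities were used in \cite{KLNRS11} to separate adaptive from non-adaptive queries. Our contribution there is to carry out the masking with a monotone activation, at a small cost in accuracy per round.

\paragraph{Limitations and directions for future work.}
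Our bounds differ by a factor of $(\log\log(1/\epsilon))^3$. The polynomial in Theorem \ref{inf:omni} has large degree, and its output need not be a SIM or be multiaccurate. We do not know whether calibrated multiaccuracy itself can be reached in logarithmically many rounds. The lower bound concerns statistical queries and does not apply to a learner who holds the labeled examples.

\subsection{Preliminaries}

Let $D$ be a distribution over $\R^d\times[0,1]$ whose marginal has $\lambda$-bounded second moments, meaning that $\ex[(\vv\cdot\x)^2]\le\lambda$ for all unit vectors $\vv$. Put $\Lambda=\max\{1,B\sqrt\lambda\}$, so that $\ex[(\w\cdot\x)^2]\le\Lambda^2$ whenever $\|\w\|_2\le B$. Norms and inner products of functions are those of $L_2(D)$. We write $a_+=\max\{a,0\}$, take logarithms in base two, and assume $\epsilon\in(0,1)$. Let
\[
\opt=\inf_{h\in\SIM_B}\|y-h\|^2,\qquad \eta=\inf_{h\in\SIM_B}\|p^*-h\|^2\le\opt .
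\]

\begin{definition}[Rounds of Queries]
A \emph{query} is a function $\phi(\x,y)$ with $\ex_{\x}[\sup_y\phi(\x,y)^2]\le1$. An answer of \emph{tolerance} $\tau$ is any number within $\tau$ of $\ex[\phi(\x,y)]$. In each \emph{round}, the learner chooses a batch of queries based on earlier answers. It may draw unlabeled samples at any time.
\end{definition}

Our algorithms use unlabeled samples to estimate probabilities and to minimize convex functions given by expectations over $\x$. In each case the domain is polynomially bounded and the stochastic subgradients have polynomially bounded second moments. Sampling and projected stochastic subgradient descent therefore reach any inverse polynomial accuracy in polynomial time with high probability. We condition on the success of these steps.

\begin{definition}[Matching Losses and Omnipredictors]
Let $\F_R$ be the set of convex $R$-Lipschitz functions $f:[0,1]\to\R$. For $f\in\F_R$, the \emph{link} $f'$ is any choice of subgradients in $[-R,R]$. Define
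\[
g(t)=\max_{q\in[0,1]}\{qt-f(q)\},\qquad \ell_g(y,t)=g(t)-yt,\qquad \Loss_g(c)=\ex[\ell_g(y,c(\x))].
\]
A predictor $p:\R^d\to[0,1]$ is an \emph{$\epsilon$-omnipredictor for $\F_R$} if
\[
\Reg_{f,\w}(p):=\Loss_g(f'\circ p)-\Loss_g(\w\cdot\x)\le\epsilon\qquad\text{for all } f\in\F_R,\ \|\w\|_2\le B .
\]
\end{definition}

The activation $g'$ is non-decreasing with values in $[0,1]$. It equals $0$ below $-R$ and $1$ above $R$. For $a,q\in[0,1]$, convex duality gives $q\in\partial g(f'(q))$ and
\begin{equation}\label{eq:dual}
\min_t\ell_g(a,t)=-f(a),\qquad \ell_g(a,f'(q))=-f(q)-(a-q)f'(q).
\end{equation}
An unbounded link, such as the logit, can be clipped to $[-R,R]$. This changes the loss of $\w\cdot\x$ by at most $\ex[(|\w\cdot\x|-R)_+]\le\Lambda^2/R$.

We use the following form of the distortion argument of \cite{GGKS23}, proved in Appendix \ref{app:technical}.

\begin{lemma}[Distortion Bound]\label{lem:distortion}
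Let $Y\in[0,1]$ be jointly distributed with $\x$, let $\sigma(\w\cdot\x)\in\SIM_B$, and let $R=\Lambda^2/\epsilon$. There is a $1$-strongly convex $f\in\F_R$ such that
\[
\ex[f(Y)+\ell_g(Y,\w\cdot\x)]\le\tfrac92\big(\Lambda\,\|Y-\sigma(\w\cdot\x)\|+\epsilon\big).
\]
\end{lemma}

\section{Agnostically Learning Single-Index Models in One Round}\label{sec:one}

In this section we treat the link as a variable of a convex program. The objective depends on the labels only through statistics that can be requested in advance.

\begin{theorem}[Learning from Chow Parameters and a Histogram]\label{thm:one}
There is an algorithm that runs in time $\poly(d,\Lambda,1/\epsilon)$, makes one round of queries of tolerance $1/\poly(d,\Lambda,1/\epsilon)$, and with high probability outputs $h\in\SIM_B$ with
\[
\err(h)\le9\Lambda\sqrt{\opt}+\epsilon .
\]
Each query is either $y\x_i/\sqrt\lambda$ or a function of $y$ alone.
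\end{theorem}

\begin{proof}
Let $R=\Lambda^2/\epsilon$ and $\gamma=1/\lceil R/\epsilon\rceil$. Consider
\[
\J(\w,f)=\ex[f(y)+\ell_g(y,\w\cdot\x)]=\ex[f(y)]-\w\cdot\ex[y\x]+\ex[g(\w\cdot\x)] .
\]
The first two terms are linear in $(\w,f)$, and the last is an average of maxima of linear functions of $(\w,f)$. Hence $\J$ is jointly convex. We minimize it over $\|\w\|_2\le B$ and $f(q)=q^2/2+\kappa(q)$. Here $\kappa$ is convex, $(R+1)$-Lipschitz and piecewise linear with knots in $\gamma\mathbb{Z}$, and $\kappa(0)=0$.

The values of $\kappa$ at the knots range over a polytope. We have $\ex[\kappa(y)]=\sum_j\kappa(j\gamma)\ex[(1-|y/\gamma-j|)_+]$, and $\ex[y^2]/2$ does not affect the minimization. We query these $1/\gamma+1$ histogram entries and the Chow parameters with tolerance $\gamma^2/\sqrt d$. This determines $\J$, up to a constant, with uniform error $O(\epsilon)$. We can therefore find an $O(\epsilon)$-approximate minimizer $(\hat\w,\hat f)$.

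Take $f$ from Lemma \ref{lem:distortion} with $Y=y$, normalized so that $f(0)=0$. Replacing $f(q)-q^2/2$ by its interpolant at the knots gives a feasible function. This changes $f$, and hence $g$, by $O(R\gamma)=O(\epsilon)$ in the supremum norm. Thus $\J(\hat\w,\hat f)\le\frac92\Lambda\sqrt{\opt}+O(\epsilon)$.

Since $\hat f$ is $1$-strongly convex, $\hat g'$ is $1$-Lipschitz, and $h(\x)=\hat g'(\hat\w\cdot\x)$ lies in $\SIM_B$. The function $q\mapsto\hat f(q)-qt$ has minimum $-\hat g(t)$ on $[0,1]$, attained at $\hat g'(t)$. Therefore $\hat f(y)+\ell_{\hat g}(y,t)\ge\frac12(y-\hat g'(t))^2$, and $\err(h)\le2\J(\hat\w,\hat f)$. Rescaling $\epsilon$ finishes the proof.
\end{proof}

In particular, letting $\epsilon\to0$ shows that a $[0,1]$-valued SIM is determined almost everywhere, among all functions, by its Chow parameters and the distribution of its values.

\section{Omniprediction in Logarithmically Many Rounds}\label{sec:omni}

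We now give our main algorithm. It makes no assumption on the labels beyond $y\in[0,1]$.

\begin{theorem}[Omnipredictors in Few Rounds]\label{thm:omni}
Let $R\ge\Lambda$. There is an algorithm that makes $O(\log(2R/\epsilon))$ rounds of queries and with high probability outputs an $\epsilon$-omnipredictor for $\F_R$. The running time, the number of queries and the inverse tolerance are $\poly(d,R,1/\epsilon)$.
\end{theorem}

\begin{corollary}[Learning SIMs from Noisy Labels]\label{cor:sim}
In $O(\log(2\Lambda/\epsilon))$ rounds and time $\poly(d,\Lambda,1/\epsilon)$, one can find $p$ with $\|p-p^*\|^2\le9\Lambda\sqrt\eta+\epsilon$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:omni} with $R=\Lambda^2/\epsilon$. Given $\sigma(\w\cdot\x)\in\SIM_B$, take $f$ from Lemma \ref{lem:distortion} with $Y=p^*(\x)$. Matching losses are unchanged when $y$ is replaced by $p^*$. By \eqref{eq:dual} and strong convexity,
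\[
\tfrac12\|p-p^*\|^2\le\ex[f(p^*)]+\Loss_g(f'\circ p)\le\ex[f(p^*)]+\Loss_g(\w\cdot\x)+\epsilon\le\tfrac92\Lambda\|p^*-\sigma(\w\cdot\x)\|+\tfrac{11}{2}\epsilon .
\]
Take the infimum over $\SIM_B$ and rescale $\epsilon$.
\end{proof}

There are exponentially many activations up to additive error $\epsilon$. The next lemma shows that there are only polynomially many if we may rescale the argument by a constant. It is proved in Appendix \ref{app:omni}.

\begin{lemma}[A Coarse Cover of Activations]\label{lem:cover}
Let $0<\gamma\le1/2$ and $S\ge1$. In time $\poly(S/\gamma)$, one can list a family $\G$ of convex, $1$-Lipschitz, piecewise linear functions with the following property. For every convex $1$-Lipschitz $g_0:\R\to[0,\infty)$ with $g_0(0)=0$, some $G\in\G$ satisfies
\[
g_0(s)\le G(s)\le\tfrac14g_0(4s)+\gamma+(|s|-S)_+\qquad\text{for all }s\in\R .
\]
\end{lemma}

\paragraph{One phase of the algorithm.}
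Let $\gamma\le1/2$ be the reciprocal of an integer. Let $\tau=\gamma^6/\sqrt d$, and let $\G$ be the family above with $S=R/\gamma$. For a set $A\subseteq\R^d$, write $\hat\nu(A)$ for the answer to the query $y\ind_A(\x)$, and $\hat\mu(A)$ for an estimate of $\pr[\x\in A]$ from unlabeled samples. Both have error at most $\tau$. A phase starts from a predictor $p$ with values in $\{0,\gamma,\dots,1\}$. It treats all level sets $C=\{p=q\}$ in parallel, using three rounds.

\begin{enumerate}
\item \emph{Fit.} Query $y\ind_C$ and $y\x_i\ind_C/\sqrt\lambda$ for $i\in[d]$. For each $G\in\G$, find an affine function $s_G(\x)=\vv\cdot\x+b$, with $\|\vv\|_2\le B$ and $|b|\le R$, that maximizes
\[
\ex\big[\ind_C\cdot\big((y-q)s(\x)-G(s(\x))\big)\big]
\]
over all such $s$, up to an error of $O(R\gamma^2)$. This is possible because the objective is concave and the answers determine it to within $O(R\tau\sqrt d)$.

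\item \emph{Select.} The \emph{candidates} are the sets $C\cap\{s_G\ge j\gamma\}$ and $C\cap\{s_G\le-j\gamma\}$, for $G\in\G$ and integers $1\le j\le2R/\gamma+1$. Obtain $\hat\nu$ and $\hat\mu$ for each candidate. Discard those with $\hat\mu<\gamma^2$, and group the rest by the value of $\lfloor\log\hat\mu\rfloor$. From each group, keep one set with the largest ratio $\hat\nu/\hat\mu$ and one with the smallest.

\item \emph{Calibrate.} The kept sets cut $C$ into \emph{atoms}. On each atom $Z$, let the new predictor $p^+$ be the point of $\{0,\gamma,\dots,1\}$ nearest to $\hat\nu(Z)/\hat\mu(Z)$, or $0$ if $\hat\mu(Z)\le0$.
\end{enumerate}

There are at most $2\log(1/\gamma)+2$ groups, so each level set has $O(\gamma^{-4})$ atoms. Let $\bar p(\x)$ be the true mean of $y$ on the atom containing $\x$. The next lemma, also proved in Appendix \ref{app:omni}, says that $\bar p$ does half as well as every candidate at every threshold.

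\begin{lemma}[Few Sets Suffice]\label{lem:select}
For every candidate $A\subseteq C$ and every $\theta\in[0,1]$,
\[
\ex[\ind_A(y-\theta)]\le2\ex[\ind_C(\bar p-\theta)_+]+6\gamma^2,\qquad
\ex[\ind_A(\theta-y)]\le2\ex[\ind_C(\theta-\bar p)_+]+6\gamma^2 .
\]
Moreover, $\ex[|p^+-\bar p|]=O(\gamma)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:omni}]
We show that one phase gives
\begin{equation}\label{eq:contract}
\Reg_{f,\w}(p^+)\le\tfrac78\Reg_{f,\w}(p)+O(R\gamma)\qquad\text{for all }f\in\F_R,\ \|\w\|_2\le B .
\end{equation}
This suffices. Indeed, $\ell_g$ is $1$-Lipschitz in its second argument, so the predictor $p\equiv0$ has regret at most $R+\Lambda\le2R$. With $\gamma$ a small constant multiple of $\epsilon/R$, the regret is at most $\epsilon$ after $O(\log(2R/\epsilon))$ phases. Every phase starts with at most $1/\gamma+1$ level sets and takes polynomial time. The output is evaluated by tracing $\x$ through the phases.

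Fix $f$, $\w$ and a level set $C=\{p=q\}$. Put $t_0=f'(q)$ and
\[
g_0(s)=g(t_0+s)-g(t_0)-qs,\qquad\theta(u)=g'(t_0+u),
\]
where $g'$ is the right derivative. Since $q\in\partial g(t_0)$, the function $g_0$ satisfies the hypotheses of Lemma \ref{lem:cover}. The function $\theta$ is non-decreasing, with $\theta(-u)\le q\le\theta(u)$ for $u>0$. It equals $0$ below $-2R$ and $1$ above $2R$. Moving the score from $t_0$ to $t_0+s$ decreases the loss by
\begin{equation}\label{eq:delta}
\Delta(y,s):=\ell_g(y,t_0)-\ell_g(y,t_0+s)=(y-q)s-g_0(s)=\int_0^s(y-\theta(u))\,du .
\end{equation}
Let $s^*(\x)=\w\cdot\x-t_0$ on $C$, and define
\[
\Reg_C=\ex[\ind_C\,\Delta(y,s^*)],\qquad\Gain_C=\ex[\ind_C\,(\ell_g(y,t_0)+f(\bar p))] .
\]
Then $\sum_C\Reg_C=\Reg_{f,\w}(p)$ and $\sum_C\Gain_C=\Loss_g(f'\circ p)+\ex[f(\bar p)]$. We have $\ex[\ind_Cy]=\ex[\ind_C\bar p]$, so \eqref{eq:dual} and \eqref{eq:delta} give
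\begin{equation}\label{eq:gain}
\Gain_C=\ex\big[\ind_C\max_s\Delta(\bar p,s)\big]=\int_0^{2R}\ex\big[\ind_C\big((\bar p-\theta(u))_++(\theta(-u)-\bar p)_+\big)\big]\,du .
\end{equation}

\emph{A correct guess recovers a quarter of the regret.}
Let $G$ be the function given by Lemma \ref{lem:cover} for $g_0$. We use, in order, that $g_0\le G$, that $s^*/4$ is feasible in the first step, and the upper bound on $G$:
\begin{align}
\ex[\ind_C\,\Delta(y,s_G)]&\ge\ex[\ind_C((y-q)s_G-G(s_G))]\notag\\
&\ge\ex[\ind_C((y-q)s^*/4-G(s^*/4))]-O(R\gamma^2)\notag\\
&\ge\tfrac14\Reg_C-\ex[\ind_C(\gamma+(|s^*|-S)_+)]-O(R\gamma^2).\label{eq:quarter}
\end{align}

\emph{The atoms recover half of that.}
Let $\bar s$ be $s_G$ rounded toward zero to a multiple of $\gamma$. The function $\Delta(y,\cdot)$ is $1$-Lipschitz, so $\Delta(y,s_G)\le\Delta(y,\bar s)+\gamma$. In \eqref{eq:delta}, the part of the integral with $|u|>2R$ contributes a non-positive amount. Hence
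\[
\Delta(y,s_G)\le\gamma+\int_0^{2R}\Big(\ind\{\bar s>u\}\,(y-\theta(u))+\ind\{\bar s<-u\}\,(\theta(-u)-y)\Big)\,du .
\]
For $0\le u\le2R$, the sets $C\cap\{\bar s>u\}$ and $C\cap\{\bar s<-u\}$ are candidates. Lemma \ref{lem:select} and \eqref{eq:gain} therefore give
\begin{equation}\label{eq:half}
\ex[\ind_C\,\Delta(y,s_G)]\le\gamma\pr[C]+2\,\Gain_C+O(R\gamma^2).
\end{equation}

\emph{Summing over level sets.}
We have $|s^*|\le|\w\cdot\x|+R$, so $\ex[(|s^*|-S)_+]\le\ex[(s^*)^2]/S\le4R\gamma$. Summing \eqref{eq:quarter} and \eqref{eq:half} over the $O(1/\gamma)$ level sets yields
\[
\Loss_g(f'\circ p)+\ex[f(\bar p)]\ge\tfrac18\Reg_{f,\w}(p)-O(R\gamma).
\]
Finally, $p^+$ is constant on atoms. By \eqref{eq:dual} and Lemma \ref{lem:select},
\[
\Loss_g(f'\circ p^+)=\ex\big[-f(p^+)-(\bar p-p^+)f'(p^+)\big]\le-\ex[f(\bar p)]+O(R\gamma).
\]
The last two inequalities imply \eqref{eq:contract}.
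\end{proof}

\section{Necessity of Adaptivity}\label{sec:lower}

In this final section we show that the number of rounds in Corollary \ref{cor:sim}, and hence in Theorem \ref{thm:omni}, is nearly optimal.

\begin{theorem}[Lower Bound on Rounds]\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every $\epsilon\in(0,1)$ and $Q\ge\max\{16,1/\epsilon\}$, there is a distribution on $\{\pm1\}^d$ with $\ex[\x\x^\top]=I$ and $d=2^{O((\log\log Q)^2)}$ such that the following holds. Suppose that a learner knows this distribution and makes at most $Q$ queries of tolerance $1/Q$. Suppose that it outputs $p$ with $\|p-p^*\|^2\le\epsilon$, with probability at least $2/3$, whenever $y\in\{0,1\}$ and $p^*\in\SIM_1$ has an activation with slopes in $[7/8,1]$. Then its number of rounds is at least
\[
c\,\frac{\log(1/\epsilon)}{(\log\log Q)^3}-3 .
\]
\end{theorem}

To obtain Theorem \ref{inf:lower}, take $Q=2^{\log^2(1/\epsilon)}$. For small $\epsilon$ we then have $d\le1/\epsilon$, and $Q$ exceeds any fixed polynomial in $d$ and $1/\epsilon$.

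\paragraph{The marginal.}
Let $n=2^k$ be the least power of two with $2^{n/2}\ge20Q^2$, so that $k=\log\log Q+O(1)$. Let $\bb$ be uniform on $\{0,1\}^n$, and write $\chi_T(\bb)=(-1)^{\sum_{a\in T}\bb_a}$. The features are $\x=(\chi_T(\bb))_{|T|\le k+1}$. They are orthonormal, they determine $\bb$, and their number is $d=2^{O(k^2)}$. Every real polynomial $P(\bb)$ of degree at most $k+1$ equals $\w\cdot\x$ for a vector with $\|\w\|_2=\|P\|$.

The proof rests on the following lemma. It provides a low-degree polynomial $z_\key$ with a small range, such that functions of $z_\key$ can imitate \emph{any} low-degree polynomial for an observer who does not know $\key$.

\begin{lemma}[Masking Lemma]\label{lem:mask}
There are numbers $1\le K\le H=2^{O(k^3)}$, a random key $\key$, and polynomials $z_\key:\{0,1\}^n\to\{0,\dots,K-1\}$ of degree at most $k+1$ with the following properties.
\begin{enumerate}
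\item For every polynomial $P$ of degree at most $k+1$ with $|P|\le K$ on $\{0,1\}^n$, there is a function $\psi_P:\mathbb{Z}\to[-H,H]$ such that every fixed $\phi:\{0,1\}^n\to\R$ satisfies
\[
\ex_\key\big[\,|\langle\phi,\psi_P(z_\key)-P\rangle|\,\big]\le H2^{-n/2}\|\phi\| .
\]
\item There is a function $\psi_*:\mathbb{Z}\to\{\pm1\}$ such that $\psi_*(z_\key)$ is the parity of a uniformly random set of coordinates.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:lower}. The idea is that $z_\key$ records $k+1$ bits of $\bb$ together with their addresses, and the addresses are secret parities of $\bb$. Such a lookup has degree only $k+1$ if it is computed over the integers and read modulo two.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that the learner uses $r\ge1$ rounds, and put $\delta=1/(32H)$. We show that it fails if $\delta^{r+2}>2\sqrt\epsilon$. Since $\log(1/\delta)=O(k^3)$, this proves the theorem.

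\emph{The target.}
Draw independent keys $\key_1,\dots,\key_{r+1}$ and write $z_i=z_{\key_i}$. For $i\le r$, let $\psi_i$ be the function $\psi_P$ for $P=-z_{i+1}$, and let $\psi_{r+1}=\psi_*$. Define
\[
t=\frac12+\sum_{i=1}^{r+1}\delta^iz_i,\qquad p^*=t+\sum_{i=1}^{r+1}\delta^{i+1}\psi_i(z_i).
\]
Then $t\in[\frac12,\frac12+\frac1{31}]$ and $|p^*-t|\le\frac1{31}$. Let $y$ be Bernoulli with mean $p^*$.

We check that $p^*$ is a SIM of the required kind. Consider two inputs whose sequences $(z_1,\dots,z_{r+1})$ first differ at position $i$. Their values of $t$ differ by at least $\delta^i-K\delta^{i+1}/(1-\delta)\ge\frac{30}{31}\delta^i$. Their values of $p^*-t$ differ by at most $2H\delta^{i+1}/(1-\delta)\le\frac2{31}\delta^i$. So $p^*-t$ is a $\frac1{15}$-Lipschitz function of $t$. After linear interpolation, $p^*$ is a function of $\frac{16}{15}t$ with slopes in $[7/8,1]$. Moreover, $\frac{16}{15}t=\w\cdot\x$ with $\|\w\|_2\le1$.

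\emph{Regrouping.}
Put $h_i=\psi_i(z_i)+z_{i+1}$ for $i\le r$, and $h_{r+1}=\psi_*(z_{r+1})$. Then
\[
p^*=\frac12+\delta z_1+\sum_{i=1}^{r+1}\delta^{i+1}h_i .
\]
Let $\phi$ be a random function that is determined by the learner's coins and by keys other than $\key_i$, with $\|\phi\|\le2$. Condition on these coins and on all keys other than $\key_i$. Lemma \ref{lem:mask} gives
\begin{equation}\label{eq:hidden}
\ex\big[\,|\langle\phi,h_i\rangle|\,\big]\le2H2^{-n/2}.
\end{equation}
For $i=r+1$ we use Parseval's identity, which gives the stronger bound $2^{-n/2}\sup\|\phi\|$.

\emph{The oracle.}
For binary labels, each query has the form $\phi_0(\x)+y\phi_1(\x)$ with $\|\phi_1\|\le2$. In round $j$, answer it by $\ex[\phi_0]+\langle\phi_1,p_j\rangle$, where
\[
p_j=\frac12+\delta z_1+\sum_{i<j}\delta^{i+1}h_i .
\]
The function $p_j$ depends only on $\key_1,\dots,\key_j$. By induction, the queries of round $j$ depend only on the coins and on $\key_1,\dots,\key_{j-1}$. Thus \eqref{eq:hidden} applies to $\phi_1$ for every $i\ge j$, and the expected error of the answer is at most
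\[
\sum_{i\ge j}\delta^{i+1}\cdot2H2^{-n/2}\le2^{-n/2}.
\]
By Markov's inequality and a union bound, all answers have error at most $1/Q$, except with probability $Q^22^{-n/2}\le1/20$. Consider the valid oracle that gives these answers when they are within tolerance, and exact answers otherwise. It produces the same transcript with probability at least $19/20$.

\emph{The output.}
Under the answers above, the output $p$ depends only on the coins and on $\key_1,\dots,\key_r$. We may clip it to $[0,1]$. Since $\|h_{r+1}\|=1$,
\[
\|p^*-p\|\ge\langle p^*-p,h_{r+1}\rangle\ge\delta^{r+2}-\big|\langle\tfrac12+\delta z_1-p,\,h_{r+1}\rangle\big|-\sum_{i=1}^r\delta^{i+1}|\langle h_{r+1},h_i\rangle| .
\]
The function $\frac12+\delta z_1-p$ has norm at most one and does not depend on $\key_{r+1}$, so the middle term has expectation at most $2^{-n/2}$. The function $h_{r+1}$ depends only on $\key_{r+1}$, so by \eqref{eq:hidden} the last sum also has expectation at most $2^{-n/2}$. By Markov's inequality, the two together are at most $\sqrt\epsilon$, except with probability $2\cdot2^{-n/2}/\sqrt\epsilon\le1/10$. In that case $\|p^*-p\|>\sqrt\epsilon$.

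Against the valid oracle, the learner therefore succeeds with probability at most $3/20$ on average over the keys. Hence its success probability is at most $3/20$ for some fixed choice of keys.
\end{proof}

\appendix

\section{Technical Lemmas}\label{app:technical}

\begin{proof}[Proof of Lemma \ref{lem:distortion}]
Clipping $\sigma$ to $[0,1]$ does not increase its error, so assume that it has this range. Write $t=\w\cdot\x$ and $e=\|Y-\sigma(t)\|\le1$. Put
\[
\alpha=\max\{e/\Lambda,\ \epsilon/\Lambda^2\}\le1,\qquad\varphi(s)=(1-\alpha)\sigma(s)+\alpha s .
\]
The slopes of $\varphi$ lie in $[\alpha,1]$. Hence $F(q)=\int_0^q\varphi^{-1}$ is $1$-strongly convex and $(1/\alpha)$-smooth on $\R$. For $q\in[0,1]$ we have $|\varphi^{-1}(q)|\le1/\alpha\le R$, so the restriction $f$ of $F$ to $[0,1]$ lies in $\F_R$. Also,
\[
g(t)\le\sup_{q\in\R}\{qt-F(q)\}=\varphi(t)t-F(\varphi(t)).
\]
Since $F'(\varphi(t))=t$, smoothness gives
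\[
f(Y)+\ell_g(Y,t)\le F(Y)-F(\varphi(t))-(Y-\varphi(t))\,t\le\frac{(Y-\varphi(t))^2}{2\alpha}.
\]
Finally, $\|Y-\varphi(t)\|\le e+\alpha\|t-\sigma(t)\|\le e+\alpha(\Lambda+1)\le3\alpha\Lambda$. The expectation is therefore at most $\frac92\alpha\Lambda^2\le\frac92(\Lambda e+\epsilon)$.
\end{proof}

\section{Proofs from Section \ref{sec:omni}}\label{app:omni}

\subsection{Proof of Lemma \ref{lem:cover}}

Let $J=\lceil\log(S/\gamma)\rceil$ and $s_j=2^j\gamma$. We encode the values $u_j=g_0(s_j)$ with a constant number of bits per scale. Define
\[
e_j=\tfrac12u_{j+1}-u_j\qquad(0\le j\le J).
\]
The function $\frac12g_0(2s)-g_0(s)$ vanishes at zero and has derivative $g_0'(2s)-g_0'(s)\ge0$ for almost all $s>0$. Hence $0\le e_0\le\dots\le e_J\le s_J$.

Let $E_j$ be the largest number of the form $2^i\gamma$, with $i\ge0$ an integer, that is at most $e_j+\gamma$. Then $e_j<2E_j$, and the sequence $(E_j)$ is non-decreasing with exponents $i\in\{0,\dots,J+1\}$. There are at most $\binom{2J+2}{J+1}\le4^{J+1}$ such sequences. Let $U_j$ be the least multiple of $E_j$ that is at least $u_j$. Then
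\begin{equation}\label{eq:knots}
g_0(s_j)\le U_j\le u_j+e_j+\gamma=\tfrac12g_0(2s_j)+\gamma .
\end{equation}
Since $0\le u_0\le\gamma$, we have $U_0\in\{0,E_0\}$. For $j<J$,
\[
U_{j+1}-2U_j=(U_{j+1}-u_{j+1})+2e_j-2(U_j-u_j)\in(-2E_{j+1},\,5E_{j+1}).
\]
Given $E_{j+1}$ and $U_j$, this leaves at most seven choices for $U_{j+1}$. So $(U_0,\dots,U_J)$ belongs to an explicit list of at most $28^{J+1}=\poly(S/\gamma)$ sequences. Encode the values $g_0(-s_j)$ in the same way, by a sequence $(U_j^-)$.

For each pair of sequences from the list, let $G$ be the largest convex $1$-Lipschitz function with $G(0)\le0$, $G(s_j)\le U_j$ and $G(-s_j)\le U_j^-$ for all $j\le J$. It is the supremum of the affine functions that satisfy these conditions, so it is piecewise linear and is computed by a linear program in two variables. These functions form $\G$.

Consider the pair that encodes $g_0$. Since $g_0$ itself satisfies the conditions, $G\ge g_0$. For the upper bound, by symmetry let $s\ge0$. If $s\le\gamma$, then $G(s)\le\gamma$. If $s_j\le s\le s_{j+1}$ with $j<J$, then convexity and \eqref{eq:knots} give
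\[
G(s)\le\frac{s}{s_{j+1}}\,U_{j+1}\le s\cdot\frac{g_0(4s_j)}{4s_j}+\gamma\le\tfrac14g_0(4s)+\gamma ,
\]
where the last step holds because $g_0(s)/s$ is non-decreasing. If $s>s_J$, then since $s_J\ge S$,
\[
G(s)\le G(s_J)+s-s_J\le\tfrac14g_0(4s)+\gamma+(s-S)_+ .\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma \ref{lem:select}}

We prove the first inequality; the second is symmetric. Recall that $\tau\le\gamma^2$. If $A$ was discarded, then $\ex[\ind_A(y-\theta)]\le\pr[A]\le2\gamma^2$. Otherwise, let $A'$ be the set with the largest ratio $\hat\nu/\hat\mu$ that was kept from the group of $A$. Then $\hat\mu(A)\le2\hat\mu(A')$, and so
\begin{align*}
\ex[\ind_A(y-\theta)]&\le\hat\mu(A)\Big(\frac{\hat\nu(A)}{\hat\mu(A)}-\theta\Big)+2\tau\\
&\le2\big(\hat\nu(A')-\theta\hat\mu(A')\big)_++2\tau\le2\big(\ex[\ind_{A'}(y-\theta)]\big)_++6\tau .
\end{align*}
The set $A'$ is a union of atoms. Therefore $\ex[\ind_{A'}(y-\theta)]=\ex[\ind_{A'}(\bar p-\theta)]\le\ex[\ind_C(\bar p-\theta)_+]$.

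For the last claim, consider an atom $Z$. If $\pr[Z]\le2\tau$, it contributes at most $2\tau$ to $\ex[|p^+-\bar p|]$. Otherwise $\hat\mu(Z)\ge\pr[Z]/2$, and on $Z$ we have
\[
\Big|\frac{\hat\nu(Z)}{\hat\mu(Z)}-\bar p\Big|\le\frac{2\tau}{\hat\mu(Z)}\le\frac{4\tau}{\pr[Z]} .
\]
Clipping to $[0,1]$ does not increase this error, and rounding adds at most $\gamma$. There are $O(\gamma^{-5})$ atoms in total, so $\ex[|p^+-\bar p|]\le\gamma+O(\tau\gamma^{-5})=O(\gamma)$. \qed

\section{Proofs from Section \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:mask}}

Index the $n=2^k$ coordinates of $\bb$ by addresses $a\in\{0,1\}^k$. The key consists of $M=k(k+1)$ independent, uniformly random sets of coordinates $S_{j,l}$, for $j\in[k+1]$ and $l\in[k]$. Define the integer polynomials
\[
c_{j,l}(\bb)=\sum_{a\in S_{j,l}}\bb_a,\qquad v_j(\bb)=\sum_{a\in\{0,1\}^k}\bb_a\prod_{l=1}^k\big(c_{j,l}(\bb)+1+a_l\big).
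\]
Their degrees are at most $k+1$, and they satisfy $0\le c_{j,l}\le n$ and $0\le v_j\le n(n+2)^k$. Let $\pi_j=(c_{j,1},\dots,c_{j,k})\bmod2$, viewed as an address. The product in $v_j$ is odd exactly when $a=\pi_j$, so
\begin{equation}\label{eq:lookup}
v_j\equiv\bb_{\pi_j}\pmod 2 .
\end{equation}
Let $z_\key$ be the mixed-radix integer whose digits are all the $c_{j,l}$ and $v_j$. It is a linear combination of its digits, so it has degree at most $k+1$. It takes values in $\{0,\dots,K-1\}$, where
\[
K=(n+1)^M\big(n(n+2)^k+1\big)^{k+1}=2^{O(k^3)} .
\]
The value of $z_\key$ determines $\pi=(\pi_1,\dots,\pi_{k+1})$ and all the $v_j$. It also determines $(-1)^{c_{1,1}}=\chi_{S_{1,1}}$, which proves the second property.

For the first property, write $P=\sum_{|T|\le k+1}\hat P(T)\chi_T$. By the Cauchy--Schwarz inequality, $\sum_T|\hat P(T)|\le\sqrt d\,K$. Put $H=2^M\sqrt d\,K=2^{O(k^3)}$. For each $T$, fix a tuple $a^T$ of $k+1$ addresses whose first $|T|$ entries list $T$. Define
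\[
\psi_P(z_\key)=2^M\sum_{|T|\le k+1}\hat P(T)\,\ind\{\pi=a^T\}\prod_{j\le|T|}(-1)^{v_j},
\]
and set $\psi_P=0$ outside $\{0,\dots,K-1\}$. This is a function of the digits of $z_\key$, and it is bounded by $H$. By \eqref{eq:lookup}, the product equals $\chi_T$ on the event $\pi=a^T$. Moreover,
\[
2^M\ind\{\pi=a^T\}=\prod_{j,l}\Big(1+(-1)^{a^T_{j,l}}\chi_{S_{j,l}}\Big)=1+\sum_{\emptyset\ne U\subseteq[k+1]\times[k]}\pm\chi_{S_U},
\]
where $S_U$ is the symmetric difference of the sets $S_{j,l}$ with $(j,l)\in U$. Consequently,
\[
\psi_P(z_\key)-P=\sum_{|T|\le k+1}\hat P(T)\sum_{U\ne\emptyset}\pm\chi_{S_U\triangle T}.
\]
For $U\ne\emptyset$, the set $S_U\triangle T$ is uniformly random. Parseval's identity gives $\ex_\key[\langle\phi,\chi_{S_U\triangle T}\rangle^2]=2^{-n}\|\phi\|^2$, so each inner product has expected absolute value at most $2^{-n/2}\|\phi\|$. Summing over $T$ and $U$ yields the bound $H2^{-n/2}\|\phi\|$. \qed

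\end{document}
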